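\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\diam}{\mathrm{diam}}

\begin{document}

\title{A Short Proof of Approachability with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fournier, Kuperwasser, Munk, Solan, and Weinbaum determined when a player can approach a set $A$ without ever letting the average payoff leave an open convex set $D$. We give a short proof of their theorem that uses nothing about approachability beyond its definition. One identity, valid along every play, both keeps the average payoff in $D$ and bounds its distance from $A$.
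\end{abstract}

\section{Introduction}\label{se:intro}

Approachability theory asks to which sets a player can steer the average payoff of a repeated game with vector payoffs. It begins with \citet{blackwell}, who found a geometric condition under which this can be done. By the work of \citet{hou} and \citet{spinat}, the closed sets that can be approached are exactly those that have a subset meeting this condition. \citet{perchet} surveys the theory and its links to regret and calibration.

Constraints have been added to such problems in two ways. \citet{mps} require an average cost to be admissible in the limit. In the conservative bandit problems of \citet{wu} and \citet{du}, a scalar reward has to stay above a baseline at every stage. \citet{fkmsw} introduced a constraint of the second kind into approachability: the average payoff has to converge to $A$, and has to lie in $D$ at every stage. Their main theorem says that, for open convex $D$, this is possible exactly when $\overline A\cap\overline D$ is approachable and the player has a safe action, one whose payoffs all lie in $D$.

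Their proof is the only one we know.\footnote{Our comparisons, and the numbers of the results we refer to, are based on the arXiv version of their paper. We have not seen the text of the journal version.} It runs an approachability strategy, and pauses it in favor of the safe action when the average payoff comes near the boundary of $D$. The difficulty is to show that the pauses are rare. For this the authors prove a geometric inequality on the distance to the complement of $D$, and combine it with the Hou--Spinat theorem and with the rate of convergence of Blackwell's strategy.

Our aim is a proof that needs none of these three tools. We keep the idea of pausing and change the rule. The player no longer watches the boundary of $D$. He only makes sure that the number of safe stages exceeds a fixed multiple of the cumulative error of the approachability strategy. The pauses are then rare by construction. Moreover, when the error is shared equally among the safe stages, each share is too small to move a safe payoff out of $D$. The average payoff is therefore a mixture of a point of $\overline A\cap\overline D$ and a point of $D$, the latter with a weight that is positive and tends to zero. Positivity gives the constraint, and the vanishing of the weight gives the convergence.

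Several ingredients come from earlier work. Running the approachability strategy on the unpaused stages alone, and viewing these stages as a play of the game, is due to \citet{fkmsw}. Building a reserve with a default action appears, for scalar rewards, in \citet{wu}, whose BudgetFirst algorithm sizes the reserve in advance by a regret bound. Bounding the reserve by looking at the last default stage is also familiar from that literature; see \citet{du}. Absorbing an error into an interior point is a standard device of convex analysis; see, e.g., \citet{robinson}.

Section~\ref{se:model} contains the model, the theorem, and its proof, and then recovers the rate $O(1/\sqrt t)$. In Section~\ref{se:nonconvex} we observe that the same proof covers some nonconvex sets $D$. Section~\ref{se:open} raises an open problem.

\section{The Model and the Main Result}\label{se:model}

Players~1 and~2 have finite action sets $I$ and $J$, and $U\colon I\times J\to\dR^n$ is the payoff function. In stages $t=1,2,\dots$ they simultaneously pick actions $i_t$ and $j_t$, knowing the past play. Let $H=\bigcup_{t\ge0}(I\times J)^t$ be the set of finite histories. Strategies are maps $\sigma\colon H\to\Delta(I)$ and $\tau\colon H\to\Delta(J)$. They induce the distribution $P_{\sigma,\tau}$ on plays under which the action pair that follows a history $h$ is drawn from $\sigma(h)\otimes\tau(h)$. The average payoff
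\[ g_t:=\frac1t\sum_{\ell=1}^t U(i_\ell,j_\ell) \]
lies in the compact set $F:=\conv\{U(i,j)\colon i\in I,\ j\in J\}$. Distances are Euclidean, and $d(x,\emptyset)=\infty$.

\begin{definition}
A strategy $\sigma$ \emph{approaches} $A\subseteq\dR^n$ if to each $\ep>0$ there corresponds an integer $T$ such that
\begin{equation}\label{eq:approach}
P_{\sigma,\tau}\bigl[d(g_t,A)<\ep\ \ \forall t\ge T\bigr]>1-\ep\qquad\text{for all }\tau.
\end{equation}
It \emph{remains in} $D\subseteq\dR^n$ if
\begin{equation}\label{eq:remain}
P_{\sigma,\tau}\bigl[g_t\in D\ \ \forall t\ge1\bigr]=1\qquad\text{for all }\tau.
\end{equation}
The set $A$ is \emph{approachable} if some strategy approaches it, and \emph{approachable while remaining in $D$} if some strategy has both properties.
\end{definition}

Throughout the paper $C:=\overline A\cap\overline D$. We start with the easy direction, which holds for arbitrary sets.

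\begin{lemma}\label{le:necessary}
If $A$ is approachable while remaining in $D$, then
\begin{enumerate}
\item[(C1)] $C$ is approachable, and
\item[(C2)] some action $s\in I$ is \emph{safe}: $U(s,j)\in D$ for all $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ approach $A$ and remain in $D$. Since $g_1\in D$ almost surely against every opening action $j$, each action in the support of $\sigma(\emptyset)$ is safe.

Fix $\ep>0$. The compact set $\{x\in F\cap\overline D\colon d(x,C)\ge\ep\}$ is disjoint from $\overline A$, so there is $\eta\in(0,\ep)$ such that $d(\cdot,A)\ge\eta$ on it. Thus $g_t\in D$ and $d(g_t,A)<\eta$ together imply $d(g_t,C)<\ep$. By Eq.~\eqref{eq:remain} and by Eq.~\eqref{eq:approach} applied to $\eta$, the strategy $\sigma$ approaches $C$.
\end{proof}

\begin{theorem}[\citealp{fkmsw}]\label{th:main}
Let $A,D\subseteq\dR^n$, with $D$ open and convex. Then (C1) and (C2) are necessary and sufficient for $A$ to be approachable while remaining in $D$.
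\end{theorem}

Only sufficiency is left to prove. Assume (C1) and (C2), and fix a strategy $\widehat\sigma$ that approaches $C$ and a safe action $s$. We need two constants. The set $R_1(s):=\conv\{U(s,j)\colon j\in J\}$ is a compact subset of the open set $D$, so for some $\delta>0$,
\[ V:=\{x\in\dR^n\colon d(x,R_1(s))<\delta\}\subseteq D. \]
The closed set $C$ is nonempty by (C1), so
\[ M:=\diam(F)+\max_{x\in F}d(x,C)<\infty. \]

\subsection{The Strategy $\sigma^*$ and the Proof of Theorem~\ref{th:main}}

The strategy $\sigma^*$ labels each stage as \emph{safe} or \emph{active}. Let $\widehat h_k\in H$ be the list of action pairs of the first $k$ active stages, and let $\beta_k$ be their average payoff, with $\beta_0$ an arbitrary point of $F$. The \emph{error} after $k$ active stages is
\[ e_k:=k\,d(\beta_k,C). \]
The play is divided into blocks $k=0,1,2,\dots$. In block $k$ Player~1 acts as follows.
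\begin{itemize}
\item As long as the number of safe stages since the start of the game is at most $(e_k+M)/\delta$, he plays $s$. These stages are safe.
\item He then plays $\widehat\sigma(\widehat h_k)$ for one stage. This stage is active, and it ends the block.
\end{itemize}
The first stage of the game is safe. Every block is finite, so along every play $e_k$ is defined for all $k$.

The proof has three steps. Lemma~\ref{le:path}, which involves no probability, shows that $\sigma^*$ remains in $D$ and bounds $d(g_t,C)$ in terms of the errors. Lemma~\ref{le:law} shows that the guarantee of $\widehat\sigma$ applies to the active stages. Lemma~\ref{le:approach} puts the two together.

\begin{lemma}\label{le:path}
Set $K:=1+M/\delta$. Along every play in which Player~1 follows $\sigma^*$, and for all $t\ge1$,
\[ g_t\in D\qquad\text{and}\qquad d(g_t,C)\le\frac Kt\Bigl(\max_{\ell\le t}e_\ell+M+\delta\Bigr). \]
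\end{lemma}

\begin{proof}
For each $k$ let $c_k$ be a point of $C$ nearest to $\beta_k$. By the choice of $M$, we have $\|u-c_k\|\le M$ for all $u\in F$. Taking for $u$ the payoff of active stage number $k+1$ gives
\[ e_{k+1}\le(k+1)\|\beta_{k+1}-c_k\|=\|k(\beta_k-c_k)+(u-c_k)\|\le e_k+M. \]
Now let the first $t$ stages consist of $f\ge1$ safe stages and $k\ge0$ active ones. Then
\begin{equation}\label{eq:count}
e_k<\delta f\le\max_{\ell\le t}e_\ell+M+\delta.
\end{equation}
The left inequality is clear for $k=0$. For $k\ge1$ it holds because block $k-1$ has ended, so that $\delta f>e_{k-1}+M\ge e_k$. The right inequality holds because safe stage number $f$ was played in some block $\ell\le k$, so that $\delta(f-1)\le e_\ell+M$.

Let $\alpha\in R_1(s)$ be the average payoff of the $f$ safe stages, so that $tg_t=f\alpha+k\beta_k$. Moving the error from the active stages to the safe ones, we obtain
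\begin{equation}\label{eq:identity}
g_t=\frac ft\,x+\frac kt\,c_k,\qquad\text{where}\quad x:=\alpha+\frac kf(\beta_k-c_k).
\end{equation}
By Eq.~\eqref{eq:count}, $\|x-\alpha\|=e_k/f<\delta$, so $x\in V$.

Both claims follow from this identity. First, since $c_k\in\overline D$ and $V$ is open, we can pick $c'\in D$ so close to $c_k$ that $x':=x+\frac kf(c_k-c')$ is still in $V$. Then $g_t=\frac ftx'+\frac ktc'\in D$, by convexity. Second,
\[ t\,d(g_t,C)\le t\|g_t-c_k\|=f\|x-c_k\|\le f(\delta+M)=K\delta f, \]
and Eq.~\eqref{eq:count} bounds $\delta f$.
\end{proof}

\begin{lemma}\label{le:law}
For every strategy $\tau$ of Player~2 there is a strategy $\widehat\tau$ such that, under $P_{\sigma^*,\tau}$, the sequence of action pairs of the active stages has distribution $P_{\widehat\sigma,\widehat\tau}$.
\end{lemma}

\begin{proof}
Let $h'$ be the full history just before active stage number $k+1$. It determines $\widehat h_k$, and given $h'$ the next action pair has distribution $\widehat\sigma(\widehat h_k)\otimes\tau(h')$. Hence, given only that $\widehat h_k=h$, this pair has distribution $\widehat\sigma(h)\otimes\widehat\tau(h)$, where
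$\widehat\tau(h):=E_{\sigma^*,\tau}[\tau(h')\mid\widehat h_k=h]$.
When the condition has probability zero, $\widehat\tau(h)$ is arbitrary.
\end{proof}

\begin{lemma}\label{le:approach}
The strategy $\sigma^*$ approaches $C$, and hence $A$.
\end{lemma}

\begin{proof}
Fix $\ep>0$ and put $\eta:=\ep/(2K)$. Let $T_0$ be the integer that Eq.~\eqref{eq:approach} provides for $\widehat\sigma$, $C$, and $\eta$. By Lemma~\ref{le:law}, for every $\tau$, with $P_{\sigma^*,\tau}$-probability greater than $1-\eta>1-\ep$ we have $e_k\le\eta k$ for all $k\ge T_0$. For $k<T_0$ we always have $e_k\le MT_0$. So on this event Lemma~\ref{le:path} gives
\[ d(g_t,C)\le K\eta+\frac{K(MT_0+M+\delta)}{t}\qquad\text{for all }t\ge1. \]
The right-hand side is less than $\ep$ once $t>(MT_0+M+\delta)/\eta$, a threshold that does not depend on $\tau$. Finally, $d(g_t,A)\le d(g_t,C)$ because $C\subseteq\overline A$.
\end{proof}

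Lemmas~\ref{le:path} and~\ref{le:approach} complete the proof of Theorem~\ref{th:main}.

\subsection{$B$-Sets and the Rate of Convergence}

\citet{fkmsw} supplement their theorem with the rate $O(1/\sqrt t)$. This rate also follows from Lemma~\ref{le:path} when $\widehat\sigma$ is Blackwell's strategy. This is the only place where we use the classical theory.

A nonempty closed set $B\subseteq\dR^n$ is a \emph{$B$-set} if every $z\in\dR^n$ has a nearest point $y(z)\in B$ and a mixed action $p(z)\in\Delta(I)$ with
\[ \langle U(p(z),j)-y(z),\,z-y(z)\rangle\le0\qquad\text{for all }j\in J, \]
where $U$ is extended linearly to mixed actions. Every closed approachable set contains a $B$-set \citep{hou,spinat}, and the strategy that plays $p(g_t)$ at stage $t+1$ approaches $B$ \citep{blackwell}. Let $\widehat\sigma$ be this strategy for a $B$-set $B\subseteq C$, and set $L:=1+\diam(F)+\max_{x\in F}d(x,B)$.

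\begin{lemma}\label{le:rate}
With this choice of $\widehat\sigma$, for all $\ep>0$, all $\tau$, and all $t\ge1$,
\[ P_{\sigma^*,\tau}\left[d(g_t,C)<\frac{K\,(L/\sqrt\ep+M+\delta)}{\sqrt t}\right]\ge1-\ep. \]
\end{lemma}

\begin{proof}
We repeat Blackwell's computation on the active stages. Put $r_k:=k\,d(\beta_k,B)\ge e_k$. If $y=y(\beta_k)$ and $u$ is the payoff of active stage number $k+1$, then
\[ r_{k+1}^2\le\|k(\beta_k-y)+(u-y)\|^2\le r_k^2+2k\langle u-y,\beta_k-y\rangle+L^2. \]
Given $\widehat h_k$, the middle term has nonpositive expectation, by Lemma~\ref{le:law} and the choice of $\widehat\sigma$. So $\bigl(r_k^2+(t-k)L^2\bigr)_{k=0}^t$ is a nonnegative supermartingale that starts at $tL^2$. By the maximal inequality for such processes, it reaches $tL^2/\ep$ with probability at most $\ep$. If it does not, then $\max_{k\le t}e_k<L\sqrt{t/\ep}$, and Lemma~\ref{le:path} gives the bound.
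\end{proof}

Like Lemma~10 of \citet{fkmsw}, this bound concerns each $t$ separately. Their argument passes through an $O(\sqrt t)$ bound on the number of safe stages that holds, with high probability, for all $t$ at once (their Lemma~7). Our proof does without this step, which fails in the following example.

\begin{example}
Let $n=1$, $A=\{0\}$, and $D=(0,\infty)$. The action $s$ always pays $1$. Two other actions of Player~1 form a matching pennies game with payoffs $\pm1$, and $\widehat\sigma$ mixes them equally. The total payoff of the first $k$ active stages is then a simple random walk $W_k$. Under any rule for pausing that remains in $D$, the number $f_t$ of safe stages up to stage $t$ satisfies $f_t+W_{t-f_t}>0$. Hence $f_t=O(\sqrt t)$ implies $\liminf_kW_k/\sqrt k>-\infty$, an event of probability zero by the law of the iterated logarithm.
\end{example}

\section{The Case of a Star-Shaped Set $D$}\label{se:nonconvex}

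Once $\delta$ was chosen, we used the assumptions on $D$ only once, to see that the segment from $x'\in V$ to $c'\in D$ lies in $D$. Call $D$ \emph{star-shaped about} $x\in D$ if it contains the segment from $x$ to each of its points. The proof above establishes, without any change, the following statement, in which $D$ need be neither convex nor open.

\begin{theorem}\label{th:star}
Let $A,D\subseteq\dR^n$ satisfy (C1). Suppose that for some $s\in I$ and some $\delta>0$ the set $D$ is star-shaped about every point $x$ with $d(x,R_1(s))<\delta$. Then $A$ is approachable while remaining in $D$, at the rate of Lemma~\ref{le:rate}.
\end{theorem}

\section{An Open Problem}\label{se:open}

For a closed convex set $D$, Theorem~\ref{th:star} applies whenever some action has all its payoffs in the interior of $D$. If every safe action has a payoff on the boundary, the safe stages may leave no room for the error, and Example~4 of \citet{fkmsw} shows that (C1) and (C2) are then not sufficient. We do not know which condition should be added in this case.

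\begin{thebibliography}{9}

\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem[Du et~al.(2021)]{du}
Y.~Du, S.~Wang, and L.~Huang. A one-size-fits-all solution to conservative bandit problems. In \emph{AAAI Conference on Artificial Intelligence}, 2021. arXiv:2012.07341.

\bibitem[Fournier et~al.(2021)]{fkmsw}
G.~Fournier, E.~Kuperwasser, O.~Munk, E.~Solan, and A.~Weinbaum. Approachability with constraints. \emph{European Journal of Operational Research}, 292(2):687--695, 2021. arXiv:1712.00781 (first posted in 2017).

\bibitem[Hou(1971)]{hou}
T.-F. Hou. Approachability in a two-person game. \emph{Annals of Mathematical Statistics}, 42:735--744, 1971.

\bibitem[Mannor et~al.(2014)]{mps}
S.~Mannor, V.~Perchet, and G.~Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. In \emph{Conference on Learning Theory}, 2014. arXiv:1402.2043.

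\bibitem[Perchet(2014)]{perchet}
V.~Perchet. Approachability, regret and calibration: Implications and equivalences. \emph{Journal of Dynamics and Games}, 1:181--254, 2014. arXiv:1301.2663.

\bibitem[Robinson(1975)]{robinson}
S.~M. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM Journal on Control}, 13:271--273, 1975.

\bibitem[Spinat(2002)]{spinat}
X.~Spinat. A necessary and sufficient condition for approachability. \emph{Mathematics of Operations Research}, 27(1):31--44, 2002.

\bibitem[Wu et~al.(2016)]{wu}
Y.~Wu, R.~Shariff, T.~Lattimore, and C.~Szepesv\'ari. Conservative bandits. In \emph{International Conference on Machine Learning}, 2016. arXiv:1602.04282.

\end{thebibliography}

\end{document}
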